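# Dynamics of vertex-cover heuristics beyond leaf removal: a universal cubic law and the limits of degree-based selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-time graph reduction algorithms for vertex cover on sparse random graphs, in the region where leaf removal fails. Leaf removal, the erasure of covered edges and the folding of degree-two vertices all act on the degree generating function by affine maps. This gives control of the rate equations near any degree law of finite mean that lies at a continuous, non-degenerate threshold of leaf removal. At distance $\varepsilon\downarrow0$ beyond such a threshold, the relative size of a minimum cover exceeds its replica symmetric value by $(A+o(1))\varepsilon^3$ times an explicit factor. The constant $A\ge 2/9$ is the same for all these laws. Folding combined with maximum-degree selection comes within $O(\varepsilon^3)$ of the optimum in linear time.

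On Erdős–Rényi graphs of mean degree $c$ we also bound all of Weigt's heuristics of depth zero or one, for arbitrary selection weights. They miss the optimum by at least $(c-e)^{2+o(1)}$ as $c\downarrow e$. For large $c$ they leave at most a fraction $(\ln c+O(1))/c$ of the vertices uncovered, and only $O(1/c)$ at depth zero. The last bound disproves two of Weigt's predictions.

## I. Introduction

Finding a smallest vertex cover of a graph is NP-hard [1], so large instances are usually treated by fast heuristics. Many of these decide about one vertex at a time, guided by its degree, and then continue on a smaller graph. On a random graph the degree distribution evolves according to rate equations, which makes it possible to compare the typical output with the true optimum.

Weigt [2] derived these equations for a large family of heuristics. He solved them for selection weights linear in the degree, and for the leaf-removal algorithm of Karp and Sipser [3] and Bauer and Golinelli [4]. On Erdős–Rényi graphs of mean degree $c<e$, leaf removal is asymptotically optimal and reproduces the replica symmetric cover size of Weigt and Hartmann [5]. For $c>e$ it stops early. In that region Ref. [2] treats a generalized leaf removal numerically and non-linear weights approximately, and leaves minimum-degree selection open.

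Here we pass the threshold. We obtain the asymptotics of the first correction to the replica symmetric formula, for every degree law of finite mean near a continuous, non-degenerate threshold. The correction is cubic, and its amplitude is an explicit factor times one universal constant, which we bound from below but do not evaluate. A linear-time algorithm attains the cubic order. On Erdős–Rényi graphs no choice of weights at depth zero or one does so. For these heuristics we also find the best possible performance at large $c$, up to a term $O(1/c)$.

Cubic corrections of this kind were studied for MAX-CUT and MAX-2-SAT [6,7]. For vertex cover the difficulty is that exact reductions get stuck on a graph much larger than the correction. Many irreversible decisions remain, and one has to show that they cost almost nothing.

Section II defines the algorithms and ensembles and states the results. Section III derives the rate equations, and Section IV solves them up to a one-sided source term. Section V analyses the folding algorithm, and Section VI proves universality. Section VII treats the heuristics of depth zero and one. Section VIII gives a summary and open questions.

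## II. Model and algorithms

### A. Vertex covers and exact reductions

A vertex cover is a set of vertices meeting every edge. Its complement is an independent set, and $\alpha(G)$ denotes the largest size of an independent set. We allow multiple edges and loops. A loop adds two to the degree and forces its vertex into the cover.

We use two classical reductions.

* *Leaf removal.* A vertex of degree one lies in some maximum independent set. Delete it and its neighbour.
* *Folding* (see [8]). If $v$ has degree two and distinct neighbours $u,w$, some maximum independent set contains either $v$ or both $u$ and $w$. Delete $v$ and identify $u$ with $w$.

Each reduction lowers $\alpha$ by exactly one. Every independent set of the reduced graph *lifts* to an independent set of the old graph with one more vertex. For a fold, replace the merged vertex by $u,w$ if it is in the set, and add $v$ otherwise. By convention, folding a vertex whose two edges lead to the same neighbour treats it as a leaf, and folding a vertex with a loop covers it.

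### B. Heuristic algorithms

A *degree heuristic* repeatedly selects a vertex of positive degree. It either covers this vertex, or uncovers it and covers all its neighbours. The edges at covered vertices are then removed. Both choices may depend in any way on the initial degrees, the edges removed so far and independent randomness.

This class contains the algorithms of depth zero and one in [2] with arbitrary weights $w_d$. In particular it contains generalized leaf removal, minimum-degree and maximum-degree selection, and all mixtures of these.

Uniform selection at depth one leaves a fraction $\ln(1+c)/c$ uncovered [2,9], and $w_d=d$ at depth zero leaves $2/(2+c)$ [2]. For $w_d=d^{\vartheta}$ at depth zero, Weigt conjectured the large-$c$ behaviour $2\vartheta/(c+2\vartheta)$. He also expected exponential weights and maximum-degree selection to reach $(\ln c)/c$. Minimum-degree selection is optimal for $c<e$ [10], and was studied numerically at large $c$ in [11]. Local algorithms cannot exceed $(1+o(1))(\ln c)/c$ [12].

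The following algorithm lies outside this class because it folds. Its parameter $K_0$ is a cap on the degrees, and ties are broken at random.

```
procedure fold-VC(G, K0)
   cover and delete all vertices of degree > K0
   while G has an edge
      if a vertex has degree > K0, cover and delete it
      else if a vertex has degree 1, apply leaf removal
      else if a vertex has degree 2, fold it
      else cover and delete a vertex of maximum degree
   lift the set of remaining vertices and output its complement
```

For fixed $K_0$ it runs in linear time. The rule itself is not new. Csóka [13] used folding with maximum-degree deletion on cubic graphs and integrated the rate equations numerically, and Chang, Li and Zhang [14] developed it as a practical heuristic.

### C. Random graphs with prescribed degrees

Let $\mu=(\mu_d)$ be a degree law with finite mean $c>0$. Take degree sequences on $N$ vertices whose empirical laws and means converge to $\mu$ and $c$, and pair the half-edges uniformly. This is the configuration model. We write w.h.p. for "with probability tending to one as $N\to\infty$".

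If the second moments are bounded, the graph is simple with probability bounded away from zero [15]. Statements that hold w.h.p. therefore transfer to the Erdős–Rényi graph $G(N,c/N)$, whose degree law is Poisson.

Salez [16, Theorem 1], extending [17], proved that $\alpha(G)/N$ converges almost surely to a constant $\alpha(\mu)$ depending only on $\mu$. The relative size of a minimum cover is $x_c(\mu)=1-\alpha(\mu)$.

### D. Minimum vertex covers and statement of the results

Put $g(z)=\sum_d\mu_dz^d$ and $h=g'/c$. Let $p$ be the unique fixed point in $[0,1]$ of the non-increasing map $T(q)=h(1-q)$. Define

$$
x_{RS}(\mu)=1-g(1-p)-\tfrac12cp^2,\qquad \varepsilon=h'(1-p)-1,\qquad \chi=h''(1-p). \tag{1}
$$

For the Poisson law, $x_{RS}=1-(W^2+2W)/(2c)$ and $\varepsilon=W-1$, where $We^W=c$. This is the leaf-removal value for $c<e$. For $c>e$, non-rigorous cavity estimates of $x_c$ are given in [18]. The core left by leaf removal exactly at the threshold is studied in [19].

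We call a law $\mu^*$ of finite mean *critical* if

* (C1) $\varepsilon=0$;
* (C2) $p$ is the only fixed point of $T\circ T$ in $[0,1]$;
* (C3) $2h'''(1-p)<3\chi^2$.

Informally, (C2) says that the core emerges continuously, and (C3) excludes degenerate thresholds. These conditions imply $0<p<1$ and $\chi>0$.

The Poisson law of mean $e$ is critical. So is the binomial law of a random $d$-regular graph, $d\ge3$, whose edges are kept with probability $\theta=d^{d-2}/(d-1)^{d-1}$. Indeed, in terms of $y=T(q)$, the derivative $(T\circ T)'(q)$ is proportional to $ye^{-ey}$ in the first case and to $[y^{1/(d-1)}(1-\theta y)]^{d-2}$ in the second. Its unique maximum is at $y=p$ and equals one. The ratio $h'h'''/h''^2$ is $1$ and $(d-3)/(d-2)$, respectively.

We write $\mu\to\mu^*$ if $\sum_d(1+d)|\mu_d-\mu_d^*|\to0$.

**Theorem 1.** *There is a constant $A\in[2/9,\infty)$ such that, for every critical law $\mu^*$,*

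$$
x_c(\mu)=x_{RS}(\mu)+(A+o(1))\,\frac{c\,\varepsilon^3}{\chi^2}
$$

*as $\mu\to\mu^*$ through laws with $\varepsilon>0$. The constant does not depend on $\mu^*$. For $G(N,c/N)$ the correction is $(A+o(1))(c-e)^3/(8e^4)$ as $c\downarrow e$.*

**Theorem 2.** *Let $\mu^*$ be critical.*

*(a) There is $C$ such that, if $\mu$ is close enough to $\mu^*$, $\varepsilon>0$, and $K_0$ is large enough in terms of $\mu$, then fold-VC outputs w.h.p. a cover of size at most $(x_{RS}(\mu)+C\varepsilon^3)N$.*

*(b) For every $\delta>0$ there is $C_\delta$ with the following property. If $\mu$ is close enough to $\mu^*$ and $\varepsilon>0$, a linear-time algorithm reduces the graph to one with at most $C_\delta\varepsilon^3N$ edges. W.h.p. every optimal solution of the reduced graph lifts to a cover of size at most $(x_c(\mu)+\delta\varepsilon^3)N$.*

**Theorem 3.** *Run any degree heuristic on $G(N,c/N)$.*

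*(a) For every $\delta>0$ and all $c>e$ close enough to $e$ in terms of $\delta$, its cover has w.h.p. at least $(x_c+(c-e)^{2+\delta})N$ vertices.*

*(b) There is an absolute constant $C$ such that, for $c\ge1$, it leaves w.h.p. at most $(\ln c+C)N/c$ vertices uncovered. If it always covers the selected vertex, it leaves at most $CN/c$.*

By the two solved cases in Section II B, both bounds in (b) are sharp up to the value of $C$. The second bound refutes the conjectured behaviour for $w_d=d^\vartheta$ whenever $\vartheta>C/2$. It also refutes the prediction for exponential weights and maximum-degree selection.

## III. Rate equations for the degree distribution

### A. Graph reduction dynamics

It is useful to separate covering a vertex from erasing its edges. When a vertex is covered, it disappears and its half-edges become *dead*, but they stay in the pairing.

A *profile* $n$ consists of numbers $n_d\ge0$ and $m\ge\sum_ddn_d$. It describes $Nn_d$ vertices of degree $d$ and $Nm$ half-edges in all, the surplus being dead. Isolated vertices are kept. Put

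$$
g(z)=\sum_dn_dz^d,\qquad h(z)=\frac{g'(z)}m,\qquad \phi(k)=\frac1m\sum_{d\ge k}dn_d .
$$

A degree law is a profile with $m=c$. There are four elementary steps.

* **E.** Expose the partner of a dead half-edge and erase this edge.
* **L.** Remove a leaf and its edge. Cover the owner of the partner half-edge, if it is not dead.
* **F.** Remove a vertex of degree two and its edges, and merge the owners of the two partners. If only one partner is dead, cover the owner of the other.
* **C$_d$.** Cover a vertex of degree $d$.

Let $N\Gamma$ count the vertices gained on lifting through the L and F steps. Only steps C$_d$ can change $N\Gamma+\alpha(\text{current graph})$, and each lowers it by at most one.

A *schedule* first covers all vertices of degree above $K_0$. It then chooses steps, using only the exposed history and independent randomness, subject to two rules.

1. A vertex of degree above $K_0$ is covered at once. These covers and the initial ones are called *forced*.
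2. Any other step C$_d$ is called *free*. It is allowed only when there are no dead half-edges and no vertices of degree one or two. It must have $d\ge k^*$, where $k^*$ is the largest $k$ with $\phi(k)\ge k^{-3/4}$.

The procedure fold-VC is a schedule. Under any schedule the degrees stay below $2K_0$ after the initial covers. A half-edge dies at most once, so there are at most $(c+o(1))N/K_0$ forced covers.

Given the history, the unexposed pairing is uniform. While $m$ is bounded away from zero, the expected changes in one step are therefore as follows, up to $O(1/N)$.

| step | $Ng(z)$ | $Nm$ | $N\Gamma$ |
|---|---|---|---|
| E | $(1-z)h$ | $-2$ | $0$ |
| L | $-z-zh$ | $-2$ | $1$ |
| F | $-z^2-2zh+h^2$ | $-4$ | $1$ |
| C$_d$ | $-z^d$ | $0$ | $0$ |

We use the differential equation method [20] in a form that needs no uniqueness of solutions. Give each step the duration $1/N$, and stop when $m$ falls to a fixed positive value. There are $O(N)$ steps with bounded increments. By Azuma's inequality, w.h.p. the accumulated change of every count stays within $N^{2/3}$ of the sum of its conditional expected changes.

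By the Arzelà–Ascoli theorem, any sequence of such runs has a subsequence along which the profile, $\Gamma$ and the rescaled step counts converge uniformly to Lipschitz functions. We call the limit a *trajectory*. A bound on a continuous quantity that holds on all trajectories holds w.h.p. for the process, with arbitrarily small slack.

Write $mu_E,mu_L,mu_F,mu_d$ for the rates of the steps. Almost everywhere on a trajectory,

$$
\begin{aligned}
\dot m&=-m(2u_E+2u_L+4u_F),\\
\partial_th&=Vh'+u_Eh+u_L(h-1)+2u_F(h-z)-J,
\end{aligned}\tag{2}
$$

where

$$
V=u_E(1-z)-u_Lz+2u_F(h-z),\qquad J=\sum_{d\ge3}du_dz^{d-1}.
$$

Call a time *reduced* if $n_1=n_2=0$. Call it *$k$-stuck* if in addition $h(1)=1$ and $\phi(j)\le j^{-3/4}$ for all $j>k$. These conditions are closed. Hence a limit of times of free covers with $k^*=k$ is $k$-stuck. Likewise, for $d\le K_0$, almost every time with $u_d>0$ is $d$-stuck.

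### B. The size of the cover

For a profile define

$$
\ell_q=g(1-q)+\tfrac12mq^2,\qquad \Phi=\min_{0\le q\le1}\ell_q .
$$

The function $\ell_q$ is strictly convex in $q$, and its minimizer $p$ solves $p=h(1-p)$. For a degree law, $\Phi=1-x_{RS}$.

Insert $z=1-p$ and $h=p$ in the table. The steps E, L and F change $N\ell_p$ by $0$, $-1$ and $-1$ on average. Consequently

$$
\frac{d}{dt}(\Gamma+\Phi)=-m\sum_du_d(1-p)^d. \tag{3}
$$

Thus the cost of a cover, measured by $\Phi$, is exponentially small in its degree if $p$ is bounded below.

The limit $\alpha(n)$ of $\alpha/N$ also exists for profiles of bounded degree with dead half-edges. Indeed, erasing all edges that contain a dead half-edge leaves a configuration model with binomially thinned degrees, to which [16] applies. Convergence holds along every convergent sequence of profiles, so it is uniform on compact sets and $\alpha(n)$ is continuous. Deviations of order $N$ have exponentially small probability, by Azuma's inequality for the pairing.

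Put $\Delta=\Phi-\alpha$. This function is homogeneous of degree one and does not depend on $n_0$. Covering one vertex changes each of $N\Phi$ and the independence number by at most one. Hence, for profiles with the same $m$,

$$
|\Delta(n)-\Delta(n')|\le2\sum_{d\ge1}|n_d-n_d'|. \tag{4}
$$

The next lemma is a zero-temperature replica bound in the sense of [21]. The random-walk form of its proof follows [16].

**Lemma 1.** *Let $n$ be a profile of bounded degree or a law of finite mean. For independent, identically distributed $\xi_i\in[0,1]$,*

$$
\alpha(n)\le\sum_dn_d\,\mathbb E(1-\xi_1-\dots-\xi_d)_++\tfrac m2\,\mathbb E\min(\xi_1,\xi_2).
$$

*In particular, Bernoulli variables give $\alpha(n)\le\ell_q$ for all $q$, so $\Delta\ge0$.*

*Proof.* Let there be $M$ half-edges, and give each vertex weight one. Choose uniformly $i$ disjoint pairs of half-edges, which become edges. Choose $j$ further half-edges, each of which lowers the weight of its owner by an independent copy of $\xi$. Let $F(i,j)$ be the expected maximum weight of an independent set.

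For an unused half-edge, let $\psi\in[0,1]$ be the decrease of the maximum when its owner is forbidden. Set $\psi=0$ if the half-edge is dead. Joining two unused half-edges lowers the maximum by $\min(\psi,\psi')$. Attaching $\xi$ to one lowers it by $\min(\psi,\xi)$.

Let $f(t)$ be the fraction of the $M'=M-2i-j$ unused half-edges with $\psi>t$, and let $f_0(t)=\mathbb P(\xi>t)$. The two mean decreases are $\int_0^1f^2+O(1/M')$ and $\int_0^1ff_0$. Since $2ff_0\le f^2+f_0^2$,

$$
\tfrac12[F(i,j)+F(i+1,j)]\le F(i,j+1)+\tfrac12\mathbb E\min(\xi_1,\xi_2)+O(1/M').
$$

Put $L=M-\lceil M^{2/3}\rceil$. Average over $i\sim\mathrm{Bin}(L-j-1,\frac12)$ and sum over $0\le j<L$. The values of $i$ with $M'<M^{2/3}/2$ have superpolynomially small probability and can be discarded. The sum telescopes to

$$
\mathbb EF(\mathrm{Bin}(L,\tfrac12),0)\le F(0,L)+\tfrac M2\mathbb E\min(\xi_1,\xi_2)+o(N).
$$

Up to $o(N)$, the left side is $N\alpha(n)$ and $F(0,L)$ is $N$ times the sum in the lemma. ∎

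Non-integer fields, whose use beyond $c=e$ is suggested in [18], give the lower bound on $A$. For a law near $\mu^*$, let $\xi=1$ with probability $p-\delta/2$, let $\xi$ be uniform on $[0,1]$ with probability $\delta$, and let $\xi=0$ otherwise. Then $\mathbb E\min(\xi_1,\xi_2)=p^2+\delta^2/12$. For $k$ uniform variables, the positive part in the lemma has mean $1/(k+1)!$. The sum over $d$ therefore equals

$$
\sum_k\frac{\delta^kg^{(k)}(1-p-\delta/2)}{k!\,(k+1)!}
=g(1-p)-\frac{c(1+\varepsilon)\delta^2}{24}+\frac{c\chi\delta^3}{144}+O(\delta^4).
$$

The error is uniform near $\mu^*$, because $g$ is analytic and bounded by one in the unit disc. The choice $\delta=4\varepsilon/\chi$ yields

$$
x_c-x_{RS}=\Delta(\mu)\ge\frac29\,\frac{c\varepsilon^3}{\chi^2}-O(\varepsilon^4). \tag{5}
$$

## IV. Solving the rate equations by affine maps

In Sections IV–VI we fix a critical law $\mu^*$ and consider laws $\mu$ close to it with $\varepsilon>0$. The positive constants $C,\gamma$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\mu^*$ and may change from line to line.

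### A. An invariant curve

Along a trajectory define $\rho,\tau,\beta$ by

$$
\dot\rho=-(u_E+u_L)\rho,\qquad \dot\tau=-(u_E+u_L+4u_F)\tau,\qquad \dot\beta=(u_L-u_E)\tau .
$$

The initial values are chosen below. The quantities $\rho$, $\tau$ and $\tau/\rho$ do not increase, and $m/(\rho\tau)$ is constant. Consider the plane curve

$$
a_t(z)=\rho\,(z+h(z)-1),\qquad \hat s_t(z)=\beta+\tau\,(h(z)-z),\qquad 0\le z\le1 .
$$

Since $a_t$ is strictly increasing, this curve is the graph of a function $s_t(a)$ on $\mathcal D_t=[a_t(0),a_t(1)]$. Its slope is $(\tau/\rho)(h'-1)/(h'+1)$.

Substituting in (2) gives

$$
\partial_ta_t=V\partial_za_t-\rho J,\qquad \partial_t\hat s_t=V\partial_z\hat s_t-\tau J. \tag{6}
$$

We have $V(0)=u_E+2u_Fh(0)\ge0$, $J(0)=0$ and $V(1)\le0$. So the intervals $\mathcal D_t$ shrink. At fixed $a$, Eq. (6) becomes

$$
\partial_ts_t(a)=-\frac{2\tau J(z)}{1+h'(z)},\qquad\text{where }a_t(z)=a. \tag{7}
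$$

The steps E, L and F leave the curve in place and only change the frame in which it is viewed. Covers lower the curve.

### B. The initial curve

Let $S$ be the curve of the law $\mu$ itself. With $\rho=\tau=1$ its derivatives are

$$
\frac{h'-1}{h'+1},\qquad \frac{2h''}{(1+h')^3},\qquad \frac{2h'''(1+h')-6h''^2}{(1+h')^5}. \tag{8}
$$

The point $a=0$ corresponds to $z=1-p$. Put $b=\varepsilon/(2+\varepsilon)$ and $\kappa=\chi/(2+\varepsilon)^3$. We choose the initial values $\rho_0=\kappa/b$ and $\tau_0=\kappa/b^2$, and we choose $\beta_0$ so that $S(0)=0$. Define the unit of mass $U$ and the current scale $r$ by

$$
U=\frac{c}{\rho_0\tau_0}=(8+o(1))\frac{c\varepsilon^3}{\chi^2},\qquad r^3=\frac mU=\rho\tau. \tag{9}
$$

**Lemma 2.** *For $\mu$ close to $\mu^*$, the following hold on the domain of $S$.*

*(a) $S(a)=a+a^2+O(\varepsilon|a|^3)$ for $|a|\le\gamma/\varepsilon$.*

*(b) $|S(a)|\le C(1+a^2)$ and $S(a)-2S(a/2)\ge\gamma a^2$ for $a\le0$.*

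*(c) If $a>0$ and $S(-a)\le S(a)+1$, then $a\le C\varepsilon^{-1/2}$.*

*Proof.* The function $h$ converges uniformly on the closed unit disc as $\mu\to\mu^*$. Its derivatives therefore converge on compact subsets of the open disc, and (a) is Taylor's formula.

The range $a\le0$ corresponds to $z\le1-p$. There $0\le S''\le C$, and $S''\ge1$ on $[-\gamma\rho_0,0]$. Since $|a|\le\rho_0$, this gives (b).

For (c), let $S^*$ be the curve of $\mu^*$ with $\rho=\tau=1$. An equality $S^*(-a)=S^*(a)$ with $a>0$ would give a two-cycle of $T$, contrary to (C2). By (8), (C1) and (C3), we have $S^*(-a)>S^*(a)$ for small $a>0$. By continuity this holds for all $a>0$ for which both sides are defined.

Since $\tau_0\to\infty$, compactness shows that the hypothesis of (c) forces $a/\rho_0\to0$ as $\mu\to\mu^*$. In that range (8) and (C3) give $S(-a)-S(a)\ge\gamma\varepsilon a^3-2a$, which proves (c). ∎

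### C. The effect of covers

Fix a large $R$ and stop the process when $r$ falls to $R$. The parameters are chosen in this order: first $R$, then $\mu$ close to $\mu^*$, then $K_0$ large, and finally $N\to\infty$. Put

$$
\mathcal E(t)=e^{-\sqrt R}+2\int_0^t\tau\sum_{d\le K_0}du_d(1-p)^{d-1}\,dt',\qquad a_0=\frac{e^{-\sqrt R}}{4\tau_0}.
$$

We claim that, whenever $-a_0\in\mathcal D_t$,

$$
s_t\le S\ \text{ on }\mathcal D_t,\qquad s_t\ge S-\mathcal E(t)\ \text{ on }\mathcal D_t\cap(-\infty,0]. \tag{10}
$$

The initial covers move each point of the curve by $-(\rho_0,\tau_0)$ times a non-negative amount, which tends to zero uniformly as $K_0\to\infty$. Since $|S'|\le\tau_0/\rho_0$, they lower the curve by an arbitrarily small amount. Together with (7), this gives the upper bound.

For $a\le0$ we have $z\le1-p$, so the free covers contribute at most the integral in $\mathcal E$. For $a\le-a_0$ we also have $z\le1-a_0/\rho_0$. As $\int\sum_ddu_d\,dt\le c/U$, the forced covers contribute less than $\frac12e^{-\sqrt R}$ there when $K_0$ is large. Finally, both curves have slope at most $\tau_0/\rho_0\le\tau_0$ in absolute value. So $S-s_t$ varies by at most $\frac12e^{-\sqrt R}$ on $[-a_0,0]$. This proves (10).

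At a reduced time the left end of $\mathcal D_t$ is $-\rho$, and $\rho=r^3/\tau\ge1/\tau_0$. Thus (10) applies at all reduced times.

## V. The folding algorithm near a critical law

The main point is that a large graph on which the exact reductions are stuck must contain vertices of high degree.

**Lemma 3.** *There is $R_0$ such that the following hold at any time with $r\ge R_0$ and $\mathcal E\le1$.*

*(a) If the time is reduced, then $\rho\asymp r$ and $\tau\asymp r^2$.*

*(b) If the time is $k$-stuck, then $p\ge0.24$ and $k\ge\gamma\sqrt r$.*

*Proof.* The values of $s_t$ lie in an interval of length $2\tau$. By (10) and Lemma 2(b),

$$
\gamma a^2\le4\tau+2\qquad\text{for all }a\in\mathcal D_t\text{ with }a\le-a_0. \tag{11}
$$

This inequality does not require the time to be reduced. At a reduced time we also have $h(z)\le z^2$ and

$$
\tau\,(z-h(z))=s_t(-\rho)-s_t(\rho(w-1)),\qquad w=z+h(z). \tag{12}
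$$

Taking $z=1/2$, for which $w<1$, gives $\tau\le C(1+\rho^2)$. Taking $a=-\rho$ in (11) gives $\gamma\rho^2\le4\tau+2$. Since $\rho\tau=r^3$ is large, (a) follows.

At a stuck time $h(1)=1$, so $s_t(\rho)=s_t(-\rho)$. By (10) and Lemma 2(c), $\rho\le C\varepsilon^{-1/2}$. Lemma 2(a) then gives $|S(a)-a^2|\le C\rho$ on $[-\rho,\rho]$. Dividing (12) by $\rho^2$ and using (10), we obtain

$$
\frac{\tau}{\rho^2}\,(z-h(z))\ge w(2-w)-\frac Cr\qquad(0\le z\le1), \tag{13}
$$

with equality up to $O(1/r)$ when $w\le1$. We evaluate this at three points.

* At $z=r^{-1/2}$ we have $h(z)\le1/r$. Hence $\tau/\rho^2=2+O(r^{-1/2})$.
* At $z=1-p$ we have $w=1$. Hence $p=\frac14+O(r^{-1/2})$.
* At the point with $w=2-r^{-1/2}$ we get $z-h(z)\ge r^{-1/2}-C/r$. Hence $1-z\le C/r$ and $1-h(z)\ge\frac12r^{-1/2}$.

At a $k$-stuck time,

$$
1-h(z)=(1-z)\sum_{j\ge2}\phi(j)z^{j-2}\le k(1-z)+C(1-z)^{3/4}.
$$

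At the third point this gives $\frac12r^{-1/2}\le Ck/r+Cr^{-3/4}$, so $k\ge\gamma\sqrt r$. ∎

Call a quantity *negligible* if it is $O(e^{-\gamma\sqrt R})$.

**Proposition 4.** *Let $R\ge R_0$, with $R_0$ large enough. For every schedule, the following hold w.h.p. until $r$ falls to $R$.*

*(a) At every free cover, $p\ge1/5$ and $k^*\ge\gamma\sqrt r$.*

*(b) At every step, $(\Gamma+\Phi-\Phi(\mu))/U$ is negligible.*

*Proof.* It suffices to consider a trajectory. Put $r_j=2^jR$. While $r\in[r_j,2r_j]$, the mass of half-edges that die is at most $8r_j^3U$, and $m\ge r_j^3U$. Hence $\int\sum_ddu_d\,dt\le8$ over this period.

As long as $\mathcal E\le1$, Lemma 3 applies to the free covers and gives

$$
\mathcal E\le e^{-\sqrt R}+C\sum_{j\ge0}r_j^2e^{-\gamma\sqrt{r_j}}.
$$

The right side is negligible, and it is below $1/2$ if $R_0$ is large. Since $\mathcal E$ is continuous, it never reaches one. So Lemma 3 applies throughout, which proves (a).

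By (3), the free covers lower $\Gamma+\Phi$ by at most $CU\sum_jr_j^3e^{-\gamma\sqrt{r_j}}$. The forced covers lower it by at most $c/K_0$. This proves (b). ∎

*Proof of Theorem 2(a).* Take $R=R_0$. The isolated vertices present at the stopping time lift to an independent set of relative size $\Gamma+n_0$, and later steps cannot decrease this quantity. Since $\Phi\le\ell_1=n_0+m/2$,

$$
\Gamma+n_0\ge\Gamma+\Phi-\tfrac12R_0^3U\ge\Phi(\mu)-CU. \tag{14}
$$

Now use (9). ∎

Inequality (14) holds for every schedule. At any earlier step, w.h.p. $\Gamma+\alpha(n)$ is at least the left side of (14), up to $o(1)$. Comparing with Proposition 4(b), we conclude that w.h.p.

$$
\Delta(n)\le CU\qquad\text{at all steps with }r\ge R_0. \tag{15}
$$

## VI. Universality of the cubic correction

We now use the *lazy schedule*. Its priorities, in decreasing order, are forced covers, L, F, E and free covers. For a free cover it picks a uniform half-edge among those at vertices of degree at least $k^*$, and covers its owner. We show that the profile at scale $R$ has almost forgotten $\mu$, and that $\Delta$ changes little on the way.

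### A. The limiting profile

Let $\rho_R$ be the positive root of $\rho_R^2(2\rho_R-1)=R^3$. Put $\sigma=\rho_R/(2\rho_R-1)$ and

$$
h_R(z)=\frac{1-\sigma z-\sqrt{1-2\sigma z}}{\sigma}.
$$

This function depends on $R$ alone. As $R\to\infty$ it tends to $(1-\sqrt{1-z})^2$.

**Proposition 5.** *For large $R$, when the lazy schedule stops, $h-h_R$ is w.h.p. negligible on the complex disc $|z|\le4/5$.*

*Proof.* We first show that the final time of every trajectory is reduced. Once there are no vertices of degree one or two, an E step can create at most one vertex of degree two. The next fold removes it and creates no other. So the claim can fail only if this state is never reached.

In that case $u_E=0$ throughout, and $u_Fh(0)=0$ because leaves have priority. By (6), the left end of $\mathcal D_t$ stays at its initial position, which is at most $-\gamma/\varepsilon$. Then $\rho\ge\gamma/\varepsilon$, and (11) gives $\tau\ge1$. For small $\varepsilon$ this contradicts $\rho\tau=R^3$.

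At the final time we thus have $\rho\asymp R$ and $\tau\asymp R^2$, and $\mathcal E$ is negligible. We may assume $\varepsilon R^3\le e^{-\sqrt R}$. By (10), (12) and Lemma 2(a), there is $\omega=e^{-\gamma\sqrt R}$ such that

$$
\tau\,(z-h)=(2\rho^2-\rho)w-\rho^2w^2+O(\omega)\qquad(0\le z\le\tfrac12).
$$

Take $z=\sqrt\omega$ and use $h\le z^2$. This shows that $\tau-(2\rho^2-\rho)$ is negligible. Since $\rho\tau=R^3$, so is $\rho-\rho_R$. Dividing by $\tau$, we find that $2h-\sigma(z+h)^2$ is negligible on $[0,\frac12]$.

The same expression vanishes for $h_R$. The difference of the two expressions is $(h-h_R)[2-\sigma(2z+h+h_R)]$, and the bracket exceeds one. Hence $h-h_R$ is negligible on $[0,\frac12]$.

Both functions are analytic and uniformly bounded on $|z|\le9/10$. By the two-constants theorem [22], such a function of modulus at most $\omega'\le1$ on $[0,\frac12]$ has modulus at most $C\omega'^{\gamma}$ on $|z|\le4/5$. ∎

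### B. The true cost of covering a high-degree vertex

Equation (3) measures the cost of a cover by $\Phi$. We also need its cost for the true optimum.

**Lemma 6.** *Let $K\ge20$. Consider configuration models of bounded degree whose profiles converge to $n$, with $p\ge1/5$. W.h.p. every maximum independent set $I$ satisfies*

$$
\sum_{v\in I:\ \deg v\ge K}\deg v\le\bigl(20\Delta(n)+e^{1-K/400}m+o(1)\bigr)N .
$$

*Proof.* Let $H$ be the set of vertices of degree at least $K$. For a set $B$ of half-edges at $H$, modify the graph as follows: remove the vertices of $H$, turn each half-edge of $B$ into a leaf, and declare the other half-edges at $H$ dead. Let $\alpha^B$ be the resulting independence number. Let $f(k)$ be its average over all $B$ of size $k$, for the given pairing.

Lemma 1 with $q=p$ gives $\mathbb Ef(k)\le N\Phi+(1-p)k+o(N)$. A switching of two edges changes $f(k)$ by a bounded amount. So w.h.p., for all $k$,

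$$
f(k)\le N\Phi+\tfrac45k+o(N).
$$

Exchanging one element of $B$ changes $\alpha^B$ by at most one. For a uniform $B$ of size $k$, Azuma's inequality therefore gives

$$
\mathbb P\bigl(\alpha^B\ge f(k)+k/10\bigr)\le e^{-k/200}.
$$

Both $f$ and the law of the pairing are invariant under permutations of the half-edges at $H$. Hence the same bound holds for each fixed $B$. We apply it to the set $B(Q)$ of all half-edges at a subset $Q\subseteq H$.

If there are $M$ half-edges in all, then $|H|\le M/K$. A set $Q$ of total degree $k$ has at most $k/K$ elements, so there are at most $(eM/k)^{k/K}$ such sets. This is at most $e^{k/400}$ when $k\ge e^{1-K/400}M$. By a union bound, w.h.p. all sets $Q$ with such a total degree satisfy $\alpha^{B(Q)}\le N\Phi+\frac9{10}k+o(N)$.

Now take $Q=I\cap H$, and suppose that its total degree $k$ is in this range. The set $I\setminus Q$ together with the $k$ new leaves is independent, so $\alpha^{B(Q)}\ge|I|-k/20+k$. Since $|I|=N\alpha(n)+o(N)$, we get $k/20\le N\Delta(n)+o(N)$. ∎

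*Proof of Theorem 2(b).* Run the lazy schedule down to scale $R$. A free cover lowers the independence number only if its vertex lies in every maximum independent set. Put $K=k^*$, so that $\phi(K)\ge K^{-3/4}$. On the events of Proposition 4(a) and (15), Lemma 6 bounds the probability of a loss, given the history, by

$$
K^{3/4}\bigl(CU/m+e^{1-K/400}\bigr)+o(1).
$$

The error is uniform, since the profiles lie in a compact set.

While $r\in[r_j,2r_j]$, each value of $K$ is at least $\gamma\sqrt{r_j}$. These values sum to at most $8r_j^3UN$, because each free cover kills at least $K$ half-edges. The loss probabilities in this period therefore sum to at most

$$
CUN\max_{K\ge\gamma\sqrt{r_j}}K^{-1/4}\bigl(1+r_j^3e^{-K/400}\bigr)+o(N)\le Cr_j^{-1/8}UN+o(N).
$$

Sum over $j$, apply Azuma's inequality and add the forced covers. If $n$ is the final profile, then w.h.p.

$$
\alpha(\mu)=\Gamma+\alpha(n)+O(R^{-1/8}U). \tag{16}
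$$

The final graph has at most $R^3UN/2$ edges. By (9), it remains to choose $R$ large in terms of $\delta$. ∎

### C. Comparing two ensembles

*Proof of Theorem 1.* Let $n$ be a limit of final profiles along runs for which the preceding estimates hold. By (16) and Proposition 4(b),

$$
\Delta(\mu)=\Delta(n)+O(R^{-1/8}U).
$$

Let $n'$ arise from $n$ by covering all vertices of degree at least $K=\lceil R^{1/4}\rceil$. Since $(1-\sqrt{1/5})^2>0.3$, Proposition 5 shows that $h(4/5)>1/5$ for both profiles when $R$ is large. Both thus have $p>1/5$.

It follows that $0\le\Phi(n)-\Phi(n')\le R^3U(4/5)^K$. Lemma 6 and (15) give $0\le\alpha(n)-\alpha(n')\le CR^{-1/4}U$. By homogeneity,

$$
\Delta(\mu)/U=\Delta(n'/U)+O(R^{-1/8}). \tag{17}
$$

The profile $n'/U$ has $m=R^3$ and no degrees $d\ge K$. By Proposition 5 and Cauchy's estimate, its entries with $1\le d<K$ differ negligibly from $R^3d^{-1}[z^{d-1}]h_R$. Here we use that $(5/4)^K$ times a negligible quantity is still negligible. These numbers depend neither on $\mu$ nor on $\mu^*$.

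Let $\mu$ and $\tilde\mu$ have $\varepsilon>0$ and be close enough to two critical laws, equal or not. By (4) and (17),

$$
\bigl|\Delta(\mu)/U(\mu)-\Delta(\tilde\mu)/U(\tilde\mu)\bigr|\le CR^{-1/8},
$$

where $C$ depends only on the two critical laws. As $R$ is arbitrary, $\Delta/U$ has a finite limit $A_0$ at each critical law, and this limit is the same for all of them. By (9) the theorem holds with $A=8A_0$, and (5) gives $A\ge2/9$.

For the Poisson law, $\varepsilon\sim(c-e)/(2e)$ and $\chi\to e$, which gives the last statement. ∎

## VII. Limits of depth-zero and depth-one algorithms

We condition on a typical degree sequence of $G(N,c/N)$, whose maximum degree is at most $\ln N$, and work in the configuration model. A step of the heuristic exposes $O(\ln^2N)$ edges. While $m$ is bounded below, the probability that they contain a loop or a cycle is $N^{-1+o(1)}$. Such events contribute $o(1)$ to all expectations below.

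### A. Just above the leaf-removal threshold

The proof compares the cover with a maximum matching. Many covered vertices cannot be matched to leaves, and each of them has a cost in $\Phi$.

*Proof of Theorem 3(a).* Put $\eta=c-e$. By [3], a maximum matching has w.h.p. $(\nu+o(1))N$ edges, where

$$
\nu=1-\frac{u+v+uv}{2c}
$$

and $u<v$ are the extreme solutions of $u=ce^{-v}$, $v=ce^{-u}$. With $t=(v-u)/2$ we have $u+v=2t\coth t$ and $uv=t^2/\sinh^2t$. Also $t\to0$ as $\eta\to0$, by (C2). Writing $l=\ln c-1$ and expanding,

$$
l=\frac{t^2}6-\frac{t^4}{60}+O(t^6),\qquad u+v+uv=3+\frac{t^2}3+\frac{t^4}{45}+O(t^6).
$$

Since $W^2+2W=3+2l+l^2/2+O(l^3)$, it follows that

$$
x_{RS}-\nu\sim\frac{t^4}{48e}\sim\frac{3\eta^2}{4e^3}. \tag{18}
$$

Let $K$ be the least integer with $\sum_{d>K}d^2\mu_d\le\eta^3/2$. The Poisson tail gives $K=o(\ln(1/\eta))$. Follow the heuristic until $m\le\eta^3$. Degrees only decrease, so before each step $h(1)=1$ and $h'(1)\le K$. Convexity of $h$ gives $p\ge1-Kp$ and $1-p\ge(1-h(0))p$. Hence

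$$
p\ge\frac1{K+1},\qquad 1-p\ge\frac{1-h(0)}2 .
$$

We bound the change of $\Phi$ in a step by that of $\ell_p$, with $p$ fixed at the start of the step. Erasures have zero mean effect, and an uncovered vertex stays in the profile as an isolated vertex. Up to $o(1)$, we find the following.

* Covering a vertex of degree $d$ lowers $N\Phi$ by at least $(1-p)^d$ on average. If it has a leaf neighbour, match it to one. Otherwise, and if $d\le K$, call it *unmatched*. For $d\le K$ this has probability $(1-h(0))^d\le2^K(1-p)^d$.
* Uncovering a vertex of degree $d$ lowers $N\Phi$ by at least $dp-1+(1-p)^d\ge(d-1)p^2$ on average. If $d=1$, match it to its neighbour. If $d\ge2$, call its neighbours unmatched.

Let $NY$ be the number of unmatched vertices, and put

$$
\zeta=\min\{2^{-K},\tfrac12(K+1)^{-2}\}=\eta^{o(1)}.
$$

Then $N(\Phi+\zeta Y)$ is a supermartingale up to $o(1)$ per step, with increments $O(\ln^2N)$. At the stopping time, at most $N(n_0+m)\le N(\Phi+\eta^3)$ vertices are not yet covered. By Azuma's inequality, the final relative cover size $x$ satisfies w.h.p.

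$$
x\ge x_{RS}+\zeta Y-\eta^3-o(1). \tag{19}
$$

The matched pairs form a matching. At most $\eta^3N$ vertices have degree above $K$, and at most $\eta^3N$ vertices are covered after the stopping time. Hence $x\le\nu+Y+2\eta^3+o(1)$. With (18) and (19), this gives $Y\ge\gamma\eta^2$.

Inserting this in (19) yields $x\ge x_{RS}+\eta^{2+o(1)}$. Finally, $x_c=x_{RS}+O(\eta^3)$ by Theorem 1. ∎

### B. Large mean degree

Here the obstruction is that very few surviving vertices ever have a degree well below the typical one. We use the device of Janson and Luczak [23] for generating the pairing.

*Proof of Theorem 3(b).* We may assume that $c$ is large. Give the half-edges independent uniform labels in $[0,c]$. When the partner of a half-edge is requested, remove that half-edge and lower a level $y$, initially $c$, until it meets the label of a remaining half-edge. This is the partner. Given the history down to level $y$, the remaining labels are independent and uniform in $[0,y]$. The pairing is therefore uniform.

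A request made with $M$ half-edges present lowers $\ln y$ by an independent exponential variable of mean $1/(M-1)$, and lowers $M$ by two. So w.h.p., whatever the heuristic does,

$$
M=(y^2/c+o(1))N\qquad\text{uniformly for }1\le y\le c. \tag{20}
$$

Call a vertex *undecided* until it is covered or selected. Only half-edges of decided vertices make requests. The degree of an undecided vertex $v$ at level $y$ is thus the number $D_v(y)$ of its labels below $y$.

Put $y_j=2^{-j}c$ and $\theta_j=1-y_j^{-1/4}$, for those $j\ge0$ with $y_j\ge16$. Call $v$ *exceptional* if $D_v(c)<\theta_0c$, or if for some $j$ both of the following hold:

1. $v$ is undecided at level $y_j$, and $D_v(y_j)\ge\theta_jy_j$;
2. $D_v(y)<\theta_{j+1}y$ for some $y\in[y_{j+1},y_j]$.

By (20), at most $(2y_j/c+o(1))N$ vertices satisfy condition 1. For such a vertex, condition 2 requires the empirical distribution function of at least $y_j/2$ uniform labels to deviate from its mean by $(\theta_j-\theta_{j+1})/2\ge\gamma y_j^{-1/4}$. For $D$ labels, a deviation of $t$ has probability at most $2e^{-2Dt^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality [24]. These events are conditionally independent for different vertices. Hence w.h.p. the fraction of exceptional vertices is at most

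$$
e^{-\sqrt c/2}+\frac4c\sum_jy_je^{-\gamma\sqrt{y_j}}+o(1)\le\frac{C_1}c ,
$$

with $C_1$ absolute.

By induction on $j$, an undecided vertex that is not exceptional has degree at least $\hat y=y-2y^{3/4}$ at every level $y\ge32$. Put $y_*=\max(256,2C_1)$, so that $\hat y\ge y/2$ for $y\ge y_*$. By (20), at most $(C_1+2y_*+o(1))N/c$ vertices are undecided at level $y_*$. If the heuristic always covers the selected vertex, every vertex left uncovered is among these. This proves the second bound.

In general we must add the vertices selected and uncovered above level $y_*$. Those of degree below $\hat y$ are exceptional. Consider a step at level $y$ that uncovers a vertex of degree at least $\hat y$. The vertices of degree below $\hat y$ carry at most $C_1yN/c$ half-edges, which is a fraction $C_1/y+o(1)$ of all. The step therefore removes at least $\hat y^2(1-C_1/y)-o(1)$ edges on average.

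Give an edge removed at level $y$ the weight $[\hat y^2(1-C_1/y)]^{-1}$. Each such step removes expected weight at least $1-o(1)$. Apply Azuma's inequality, stopped if (20) or the bound on low-degree vertices fails. W.h.p. the number of these steps is at most the total weight plus $o(N)$. By (20) this is

$$
\frac Nc\int_{y_*}^c\frac{y\,dy}{\hat y^2(1-C_1/y)}+o(N)\le\frac{\ln c+C}{c}\,N,
$$

because the integrand is $1/y+O(y^{-5/4})$. ∎

## VIII. Summary and outlook

Leaf removal, erasure and folding act on the rate equations as changes of an affine frame. Near a critical law, the frame magnifies a small piece of the initial curve, which is close to a parabola. A stuck graph with such a curve contains vertices of high degree, and covering them is almost free. This continues until $O(\varepsilon^3N)$ edges remain. At that scale the part of the graph that matters no longer depends on the original ensemble, which is the source of the universal amplitude.

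On Erdős–Rényi graphs, heuristics that only cover or uncover selected vertices lose at least $(c-e)^{2+o(1)}$ just above the threshold. At large $c$, no choice of weights at depth zero or one improves on the solved cases of [2] by more than $O(1/c)$.

Several questions remain open.

* We have shown only that $2/9\le A<\infty$. Its value is not determined here.
* The procedure fold-VC attains the order of the correction. We have not shown that any polynomial-time algorithm attains the constant $A$.
* Thresholds at which (C2) or (C3) fails are not covered, nor are the heuristics of depth two or more.
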